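# Asymptotically Optimal Adaptive Testing of Several AND/OR Phenotypes

Claude

*Autonomous unpublished manuscript*

**Abstract:** In adaptive phenotype testing, each of $k$ phenotypes is an unknown AND or an unknown OR of at most $d$ out of $n$ items, and a test on a subset of items reports all $k$ phenotypes. Chin, Leung and Yiu solved this problem with $4d\lceil\sqrt{k/2}\rceil\lceil\log_2 n\rceil$ tests and left open the gap between the upper and lower bounds. We show that for all fixed $k,d\ge2$, the optimal worst-case number of tests of a deterministic algorithm is $(1+o(1))(2d-2)\log_2 n$. The formula remains valid when $k$ and $d$ grow with $kd=o(\log n/\log\log n)$.

For fixed $d\ge 2$ and as many as $k=n^{o(1)}$ phenotypes, we give an algorithm with $(2d-1+o(1))\log_2 n$ tests. In the same range, if all phenotypes have one known mechanism, the optimum is $(d+o(1))\log_2 n$, as it is for a single phenotype.

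## 1 Introduction

A knockout experiment switches off some genes of an organism and records which of its observable properties, or phenotypes, remain. A phenotype with the *OR-mechanism* remains when at least one of its responsible genes is active. A phenotype with the *AND-mechanism* needs all of them. Experiments are costly, but each one reports on many phenotypes. Chin, Leung and Yiu [2] modelled this as the *adaptive phenotype testing* (APT) problem. There are $n$ items (genes) and $k$ phenotypes, each with at most $d$ responsible items, and we must find all responsible items and mechanisms with as few sequential tests as possible. Logarithms are to base 2 throughout.

A single OR-phenotype gives the classical combinatorial group testing problem [4], for which $d\log n+O(d)$ tests suffice [7]. The same holds for one phenotype of unknown mechanism [2]. With several phenotypes, a test that helps one of them may be useless for another. The general algorithm of [2] merges compatible tests and uses $4d\lceil\sqrt{k/2}\rceil\lceil\log n\rceil$ of them. We know of no later bound stated for this problem. Concomitant group testing [1] also has several hidden sets, but there each test returns a single bit.

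Designs with little adaptivity give a stronger benchmark, because a test fixed in advance serves all phenotypes. The two-stage algorithms of [3, 5, 10] begin with a fixed design that leaves a short list of candidates. For fixed $d$, one can run such a design and its complement and then finish with $O(\log k)$ tests (compare Lemma 1). Used in this way, the rates in [5, 10] correspond to a coefficient of $\log n$ equal to $4$ for $d=2$, about $6.2$ for $d=3$, and about $3.77d$ for large $d$. These figures are halved when all phenotypes have the same known mechanism.

### 1.1 Our contributions

We determine the optimal coefficient for all fixed $k,d\ge2$. It is $2d-2$. Thus the coefficient moves from $d$ to $2d-2$ when a second phenotype is added, and no fixed number of further phenotypes changes it.

The lower bound comes from an AND-phenotype and an OR-phenotype that share an item. It holds even when the shared item is known, so a matching algorithm has to find shared items at essentially no cost. This is the main difficulty.

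We first give algorithms for general $k$, and then the asymptotically optimal algorithm for small $k$ and $d$. Table 1 lists the results. Its first row is a routine adaptation of two-stage group testing, which we use as a subroutine. For $d=2$, the coefficient in the third row can also be obtained from Vorobyev's design [10].

| Range ($k,d\ge2$, $n\ge d$) | Mechanisms | Lower bound (Theorem 1) | Upper bound |
|---|---|---|---|
| all $k$ and $d$ | unknown | $(2d-2)\log(n/d)$ | $O(d\log(nkd))$ (Lemma 1) |
| $d$ fixed, $k=n^{o(1)}$ | unknown | $(2d-2)\log(n/d)$ | $(2d-1+o(1))\log n$ (Theorem 2) |
| $d$ fixed, $k=n^{o(1)}$ | equal and known | $d\log(n/d)$ | $(d+o(1))\log n$ (Theorem 2) |
| $kd=o(\log n/\log\log n)$ | unknown | $(2d-2)\log(n/d)$ | $(1+o(1))(2d-2)\log n$ (Theorem 3) |

Table 1. Bounds on the number of tests

## 2 Preliminaries

Let $U=\{1,\dots,n\}$ and $k,d\ge2$. For $r=1,\dots,k$, the phenotype $P_r:2^U\to\{0,1\}$ has a hidden set $U_r\subseteq U$ of responsible items, with $1\le|U_r|\le d$. Under the OR-mechanism, $P_r(S)=1$ iff $S\cap U_r\ne\emptyset$. Under the AND-mechanism, $P_r(S)=1$ iff $U_r\subseteq S$. The two mechanisms coincide when $|U_r|=1$. A test on $S$ returns $P_1(S),\dots,P_k(S)$.

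Let $T(n,k,d)$ be the least worst-case number of tests with which a deterministic adaptive algorithm identifies all the $P_r$. Let $T_{\rm OR}(n,k,d)$ be the same quantity when every phenotype is known to have the OR-mechanism. Complementing tests and outcomes shows that the all-AND problem has the same complexity [2]. We count tests only, and we use random sets only to prove that suitable tests exist.

**Theorem 1:** For $n\ge d$,
$$T(n,k,d)\ge2\log\binom{n-1}{d-1}\ge(2d-2)\log\frac nd,\qquad T_{\rm OR}(n,k,d)\ge d\log\frac nd .$$

**Proof:** Reveal $P_3,\dots,P_k$. Let $P_1$ be the AND of $\{1\}\cup Y$ and $P_2$ the OR of $\{1\}\cup Z$, where $Y$ and $Z$ are unknown $(d-1)$-subsets of $U\setminus\{1\}$. If $1\in S$ then $P_2(S)=1$, and if $1\notin S$ then $P_1(S)=0$. So every test has at most two possible results, while $\binom{n-1}{d-1}^2$ instances must be told apart. Moreover, $\binom{n-1}{d-1}\ge(\frac{n-1}{d-1})^{d-1}\ge(n/d)^{d-1}$.

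For the last bound, reveal all phenotypes but one and count the $\binom nd\ge(n/d)^d$ sets of size $d$. □

**Remark:** For $k=d=2$, a bound of $2\log n+O(\sqrt{\log n})$ is stated in [2]. It relies on Lemma 3 of that paper, which searches for the last item of each phenotype in parallel. The argument above shows that this step is impossible when an AND-phenotype and an OR-phenotype share their other item. We do not use that lemma. Theorem 3 confirms the leading term $2\log n$.

## 3 APT algorithms for general *k* and *d*

We begin with a coarse algorithm for all parameters. We then show that, for fixed $d$, the number of phenotypes affects only an additive term of the bound.

### 3.1 A coarse algorithm (any *k* and *d*)

The first stage below is the usual list-producing stage of two-stage group testing [3, 5].

**Lemma 1:** $T(n,k,d)=O(d\log(nkd))$, with an absolute constant.

**Proof:** Choose $p$ with $(1-p)^d=1/2$. Let $A$ and $B$ be disjoint sets with $1\le|A|\le d$ and $|B|=d$. A random set of density $p$ avoids $A$ and meets $B$ with probability at least $1/4$. There are at most $n^{2d}$ such pairs. By the union bound, some family of $O(d\log n)$ sets contains, for each pair, a set that avoids $A$ and meets $B$. Test these sets and their complements.

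For each $r$ form two lists. The first consists of the items lying in no set $S$ of the family with $P_r(S)=0$. The second consists of those lying in no $S$ with $P_r(U\setminus S)=1$. For the true mechanism, the sets $S$ in question are exactly those that avoid $U_r$. So that list contains $U_r$ and fewer than $d$ other items. Let $C_r$ be the union of those of the two lists that have fewer than $2d$ items. Then $U_r\subseteq C_r$ and $|C_r|<4d$.

For $x\in C_r$, a random set $S$ of density $1/(4d)$ has $S\cap C_r=\{x\}$ with probability at least $1/(12d)$. Hence $O(d\log(kd))$ sets achieve this for all pairs $(r,x)$. Testing them and their complements gives all values $P_r(\{x\})$ and $P_r(C_r\setminus\{x\})$. If some $x$ has $P_r(\{x\})=1$, then $P_r$ is the OR of all such $x$. Otherwise $P_r$ is the AND of those $x$ with $P_r(C_r\setminus\{x\})=0$. □

### 3.2 Many phenotypes (*k* ≥ 2 and fixed *d*)

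We keep the items in disjoint cells. In each round, every cell undergoes a binary search that follows the majority of the phenotypes able to observe it. A responsible item may fail to profit from this search, but then it is separated from a fixed fraction of the phenotypes in its cell. We will show that this happens only $O(\log k)$ times. It is too expensive to find out after every round where each phenotype has gone, so we maintain a list of possibilities.

The algorithm holds a family of disjoint, possibly empty sets of items, called *cells*, and a list of *scenarios*. A scenario is a triple $g=(r,\tau,h)$, where $\tau$ is a mechanism and $h$ is a nonempty set of at most $d$ cells. It is *true* if $P_r$ has mechanism $\tau$, the cells of $h$ cover $U_r$, and each of them meets $U_r$.

Every phenotype will always have a true scenario. A cell that occurs in no scenario therefore has no responsible item, and it is discarded. The *weights* of a scenario and of a cell are
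$$c(g)=2^{d-|h|},\qquad N(v)=\sum_{g=(r,\tau,h):\ v\in h}c(g)\ \ge 1 .$$
Initially the only cell is $U$, and there is one scenario for each phenotype and each allowed mechanism. A round has four steps and two integer parameters $L$ and $t$, which are chosen later.

**Step 1 (assign slots).** A cell $v$ has *type* AND if AND scenarios supply at least half of $N(v)$, and type OR otherwise. There are $2d-1$ *slots* of $L$ tests each: $d-1$ AND slots, $d-1$ OR slots and one common slot. Each cell is assigned either the common slot or a slot of its own type.

Outside its own slot a cell is *passive*. A passive cell is wholly included in the tests of an AND slot and wholly omitted from those of an OR slot. In the common slot, it is included if its type is AND and omitted if its type is OR.

A scenario $(r,\tau,h)$ *sees* a cell $v\in h$ of type $\tau$ if, in the slot of $v$, all other cells of $h$ are passive and are included (for $\tau=$ AND) or omitted (for $\tau=$ OR). The next lemma adapts a recolouring argument of Lovász [9].

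**Lemma 2:** The slots can be assigned so that every cell $v$ is seen by scenarios of total weight at least $N(v)/(2d)$.

**Proof:** Fix $\tau$. Regard the $d-1$ slots of type $\tau$ and the common slot as $d$ colours. For this argument only, give every cell of the other type the common colour. A scenario of mechanism $\tau$ then sees one of its cells $v$ of type $\tau$ whenever none of its other cells has the colour of $v$. This holds whatever slots the cells of the other type actually receive.

Colour the cells of type $\tau$ so as to minimize the sum, over scenarios $g$ of mechanism $\tau$, of $c(g)$ times the number of monochromatic pairs in $h$. Let $v$ have type $\tau$, and let $W\ge N(v)/2$ be the weight of the scenarios of mechanism $\tau$ that contain $v$. The pairs containing $v$ have total weight at most $(d-1)W$. By minimality, the monochromatic ones among them have weight at most $(d-1)W/d$. So scenarios of weight at least $W/d$ see $v$. Do this for both types. □

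**Step 2 (search).** Each cell $v$ is searched during its own slot. Let $D_0$ be the set of scenarios that see $v$, and let $w$ be its weight. Start with $u=v$ and $D=D_0$.

For each test of the slot, split $u$ into halves $u'$ and $u''$ of size at most $\lceil|u|/2\rceil$. The test meets $v$ in $u'$ if $v$ has type OR, and in $v\setminus u'$ if $v$ has type AND. A scenario in $D$ votes for $u'$ if the outcome of its phenotype is $1$ in the OR case, or $0$ in the AND case. Otherwise it votes for $u''$. Replace $u$ by a half with the largest weight of votes, and replace $D$ by the voters for that half. If $D$ now has weight at most $w/2$, *abandon* the search and omit $v$ from the rest of the slot.

At the end, $v$ has two *children*, $v_0=u$ and $v_1=v\setminus u$. We say that the scenarios in $D$ are *forced* into $v_0$, and those in $D_0\setminus D$ into $v_1$. By induction, a true scenario always votes for a half that meets its set $U_r$. So any child into which it is forced meets $U_r$.

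Call $v_0$ *fast* if the search was not abandoned. In that case $|v_0|\le\lceil|v|/2^L\rceil$. All other children are *slow*. The final set $D$ always has weight greater than $w/4$, and in an abandoned search $D_0\setminus D$ has weight at least $w/2$. By Lemma 2,
$$\text{scenarios of weight at least }N(v)/(8d)\text{ are forced into the sibling of any slow child of }v.\tag{1}$$

**Step 3 (check).** Choose $t$ sets of cells $R_1,\dots,R_t$. For each $a\le t$ and $i\in\{0,1\}$, test $\bigcup_{v\in R_a}v_i$ and its complement. This takes $4t$ tests.

A cell $v\in h$ is *isolated* in $g=(r,\tau,h)$ if $R_a\cap h=\{v\}$ for some $a$. For the first such $a$, say that $v_i$ is *reported* to $g$ if $P_r$ is $1$ on the union (for $\tau=$ OR), or $0$ on its complement (for $\tau=$ AND). If $g$ is true, the reported children of $v$ are exactly those that meet $U_r$.

**Step 4 (update).** The children become the new cells, and each scenario $g$ is replaced by all its *refinements*. A refinement replaces every $v\in h$ by one or both of its children, subject to three conditions:

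- It has at most $d$ cells.
- It contains every child into which $g$ is forced.
- At each isolated cell, it contains exactly the reported children.

A true scenario has a true refinement, as required. If $X_g$ cells of $h$ are not isolated, then $g$ has at most $3^{X_g}$ refinements.

We measure progress with an exponential potential, in the spirit of weighted majority arguments [8]. Let $\mu(v)$ be the number of slow cells among $v$ and its ancestors, and put
$$\gamma=\frac1{16d},\qquad \Phi=\sum_v(1+\gamma)^{\mu(v)}N(v)^2 .$$

**Lemma 3:** Let $0<\delta<1$ and $t=\lceil3d\ln(4d\,9^d/\delta)\rceil$. The sets $R_a$ can be chosen so that, whatever the outcomes, the round multiplies $\Phi$ by at most $1+\delta$.

**Proof:** Fix a cell $v$. Write $N=N(v)$ and $\hat N=\hat N(v)=\sum_{g:\,v\in h}3^{X_g}c(g)\ge N$. Every refinement of $g$ has weight at most $c(g)$, and one that contains both children of $v$ has weight at most $c(g)/2$. Hence the new weights satisfy
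$$N(v_0)+N(v_1)\le\hat N .$$

If $g$ is forced into the sibling of $v_i$, then every refinement of $g$ that contains $v_i$ contains both children. So by (1), a slow child has $N(v_i)\le\hat N-\gamma N$, and therefore
$$(1+\gamma)N(v_i)\le\hat N+\gamma(\hat N-N)\le2\hat N-N .$$
A fast child has $N(v_0)\le\hat N\le2\hat N-N$. The two children thus contribute to the new potential at most $(1+\gamma)^{\mu(v)}$ times
$$\big(N(v_0)+N(v_1)\big)(2\hat N-N)\le\hat N(2\hat N-N)\le2\hat N^2-N^2 .$$
The new potential is therefore at most
$$\Psi=\sum_v(1+\gamma)^{\mu(v)}\big(2\hat N(v)^2-N(v)^2\big).$$
This quantity depends on the sets $R_a$ but not on the outcomes of the round.

Put each cell into each $R_a$ independently with probability $1/d$. For $v\in h$, we have $R_a\cap h=\{v\}$ with probability at least $\frac1d(1-\frac1d)^{d-1}\ge\frac1{3d}$. So $\Pr[X_g>0]\le d\exp(-t/(3d))$. For any two scenarios $g,g'$, equal or not,
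$$\mathbb E\,3^{X_g+X_{g'}}\le1+9^d\cdot2d\exp(-t/(3d))\le1+\delta/2 .$$
Expanding the square gives $\mathbb E\,\hat N(v)^2\le(1+\delta/2)N(v)^2$. Hence $\mathbb E\,\Psi\le(1+\delta)\Phi$, and some choice of the sets has $\Psi\le(1+\delta)\Phi$. □

**Theorem 2:** Fix $d\ge2$. For all $n,k\ge2$,
$$T(n,k,d)\le(2d-1)\log n+O(E),\qquad T_{\rm OR}(n,k,d)\le d\log n+O(E),$$
where the constants depend only on $d$, and
$$E=\log k+\sqrt{\log n\,\log k\,\log\Big(2+\frac{\log n}{\log k}\Big)} .$$
In particular, $E=o(\log n)$ when $k=n^{o(1)}$.

**Proof:** Let $\lambda=\ln(k^24^d)$ and $x=(\log n)/\lambda$. Initially $\Phi\le\exp(\lambda)$. Run $M$ rounds with
$$L=\Big\lceil\sqrt{x\log(2+x)}\Big\rceil,\qquad M=\Big\lceil\frac{\log n}L\Big\rceil+\lceil64d\lambda\rceil,\qquad\delta=\frac\lambda M .$$
By Lemma 3, we end with $\Phi\le\exp(2\lambda)$. Every remaining cell has $N(v)\ge1$. So there are at most $\exp(2\lambda)$ cells, and each has
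$$\mu(v)\le\frac{2\lambda}{\ln(1+\gamma)}\le64d\lambda .$$
Each remaining cell has therefore gone through at least $\lceil(\log n)/L\rceil$ fast steps, and it contains at most one item. These cells contain all responsible items. Lemma 1, applied to their union, finishes the problem with $O(\lambda)$ tests.

Let $\sigma=2d-1$ be the number of slots. When all phenotypes are known to have the OR-mechanism, no cell has type AND, so we drop the AND slots and take $\sigma=d$. The rounds use $M(\sigma L+4t)$ tests. Here $ML\le\log n+O(\lambda L)$ and $t=O(\log(2+x))$, so
$$Mt=O\big(\lambda(x/L+1)\log(2+x)\big)=O(\lambda L).$$
The total is $\sigma\log n+O(\lambda L)$. Since $\lambda=\Theta(\log k)$, we have $\lambda L=O(E)$. □

## 4 An asymptotically optimal APT algorithm for small *k* and *d*

We now lower the coefficient to $2d-2$. As in [2], the items receive names, and we discover the names of the responsible items prefix by prefix. In most rounds, responsible items with equal prefixes also agree in the next block of their names. Section 4.1 handles such a round, and Section 4.2 detects and pays for the other rounds.

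### 4.1 Reading one block

Let $m$ be even. A *digit* is a binary word of length $m$ with exactly $m/2$ ones, and a *block* is an ordered pair of digits.

Consider a known hypergraph with no isolated vertices. Each edge has between $1$ and $d$ vertices and a known type, AND or OR. Each vertex hides a block. In a *query* we choose, for each vertex, a Boolean function of its block, and we say that the vertex *sends* the value of this function. Each edge *answers* with the AND or the OR, according to its type, of the bits sent by its vertices.

The *neutral bit* is $1$ for AND and $0$ for OR. If all vertices of an edge except $v$ send its neutral bit, the answer is the bit of $v$.

The hard case is a vertex $x$ shared by an AND edge and an OR edge. Whichever bit $x$ sends, it silences one edge and leaves the other one usable. We will let $x$ repeat each bit until the answers reveal it, and use the waiting time to read another vertex. Resolving ambiguous outputs through feedback goes back to Gaarder and Wolf [6]. Here the balance of the digits bounds the total waiting time in the worst case.

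**Lemma 4:** For $d\ge2$, all blocks can be determined with $(4d-4)m$ adaptive queries.

**Proof:** *Kinds of vertices.* Delete edges one at a time for as long as the remaining edges cover all vertices. Each remaining edge then has a vertex that lies in no other edge. Choose one such vertex and call it the *leaf* of the edge.

A vertex is *mixed* if it lies in edges of both types, and *pure* otherwise. Leaves are pure. Let $s(e)$ be the number of mixed vertices in the edge $e$. A mixed vertex that lies in an edge with $s(e)=1$ is a *centre*. A vertex that is neither a leaf nor a centre is *ordinary*.

*Timetable.* There is an AND phase and an OR phase. Each has $2d-2$ slots of $m$ queries, for a total of $(4d-4)m$. The first two slots of a phase form its *window*, and the other $2d-4$ are *regular*.

Unless told otherwise, a pure vertex sends the neutral bit of its edges, and a mixed vertex sends the neutral bit of the current phase. Centres will depart from this default only in the windows. To send a digit in a slot means to send its $m$ bits in order.

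*Ordinary vertices.* A pure ordinary vertex needs two slots in the phase of its type. A mixed ordinary vertex needs one slot in each phase. It sends its two digits in these two slots.

Let $e$ be an edge of type $\tau$ with $c$ centres and $j$ mixed ordinary vertices, so that $s(e)=c+j$. The total number of slots of phase $\tau$ needed by its ordinary vertices is
$$w(e)=2(|e|-1-c-j)+j\le2d-2-2c-j .\tag{2}$$

For each $\tau$, go through the edges of type $\tau$, taking those with $s(e)=1$ first. At the edge $e$, assign slots of phase $\tau$ to those of its ordinary vertices that have none in this phase yet. The new slots must differ from each other and from all slots already held by vertices of $e$. If $e$ contains a centre, they must also be regular. This is possible by (2).

These newly assigned digits are read from the answers of $e$. Indeed, in such a slot the other ordinary vertices and the centres of $e$ send its neutral bit. So does the leaf, because below it will depart from its default only in slots that no ordinary vertex of $e$ holds in phase $\tau$.

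The edges with $s(e)=1$ were handled first, and each contains a centre. Their ordinary vertices are pure and so hold only regular slots. This gives the following fact.

(∗) If $s(e)=1$, all ordinary vertices of $e$ send its neutral bit throughout both windows.

*Riding on a centre.* We next describe a way to read one digit of a leaf during a window. Suppose that all vertices of $e$, except its leaf and one centre $x$, send the neutral bit of $e$ throughout the window. Suppose also that the window is cut into consecutive *runs*, that $x$ sends a constant bit in each run, and that we recognize the end of each run and then know its bit.

The leaf keeps a pointer to the first unread bit of its digit. During a run it sends consecutive bits from the pointer onwards, and its default bit if it passes the end. If the bit of $x$ turns out to be neutral for $e$, the answers of $e$ were the bits of the leaf, and the pointer moves past them. Otherwise the pointer stays where it was before the run.

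We say that the leaf *rides* on $x$. The whole digit is read if $x$ sends the neutral bit of $e$ in at least $m$ queries of the window. Any number of leaves can ride at once, since each lies in only one edge.

*Centres, and leaves of edges with $s(e)=1$.* Let $x$ be a centre. There are two cases.

(a) All edges with $s(e)=1$ that contain $x$ have the same type $\tau$.

In the window of phase $\tau$, the centre sends its default, and the leaves of these edges send both their digits. In the other window, these leaves send their default, and $x$ sends both its digits. By (∗), all these digits are read. Each bit of $x$ is known as soon as it is sent, so every query counts as a run.

(b) The centre $x$ lies in an AND edge $e$ and an OR edge $f$ with $s(e)=s(f)=1$.

Let $y$ and $z$ be the leaves of $e$ and $f$. The leaves of all edges with $s=1$ that contain $x$, including $y$ and $z$, ride on $x$. They do so with their first digit in the AND window and with their second digit in the OR window. Likewise, $x$ transmits one digit in each window, as follows.

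For $i=1,\dots,m$, in run $i$ the centre repeats the $i$-th bit of its digit until $e$ answers $1$ or $f$ answers $0$. By (∗), the run behaves in one of two ways.

- If the bit is $1$, then $f$ always answers $1$, and $e$ returns the bits of $y$. The run ends at the next $1$ of $y$.
- If the bit is $0$, then $e$ always answers $0$, and $f$ returns the bits of $z$. The run ends at the next $0$ of $z$.

The way in which the run ends reveals the bit. The digits of $x$ and $y$ both have $m/2$ ones, and the $a$-th run with bit $1$ ends at the $a$-th $1$ of $y$. So all these runs do end, and their total length is at most $m$. Using the zeros of $z$, the same holds for the runs with bit $0$.

Finish with two runs, possibly empty, in which $x$ sends the constants $1$ and $0$, so that both totals become exactly $m$. This fills the $2m$ queries of the window, and the digits of $x$ and of these leaves are read.

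In both cases, the window of each phase $\tau$ is cut into runs for $x$, and $x$ sends the neutral bit of $\tau$ in at least $m$ of its queries. The edges used to read $x$ contain no other centre, so all centres can be handled at the same time.

*The remaining leaves.* Let $e$ have type $\tau$ and $s(e)\ne1$. Call a slot of phase $\tau$ *free* if no ordinary vertex of $e$ holds it. With $c$ and $j$ as in (2), the following cases are exhaustive.

(i) $c=j=0$. The leaf sends both digits in the window of the other phase. All other vertices of $e$ are pure and send its neutral bit there.

(ii) $c=0$ and $j\ge2$. By (2), $w(e)\le2d-4$, so two slots are free. The leaf sends its digits in them.

(iii) $c\ge1$ and $2c+j\ge4$. By (2), $w(e)\le2d-6$, so two regular slots are free. The leaf sends its digits in them.

(iv) $c=j=1$. By (2), $w(e)\le2d-5$, so at least one regular slot is free. If two are free, proceed as in (iii). Otherwise the ordinary vertices of $e$ hold $2d-5$ distinct regular slots of phase $\tau$, and hence no slot in its window. The leaf sends its first digit in the free regular slot. With its second digit, it rides on the centre of $e$ in the window of phase $\tau$. As noted above, the centre is neutral for $e$ in at least $m$ queries there.

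In every case both digits of the leaf are read. No leaf has used a slot that an ordinary vertex of its edge holds in the phase of that edge, so the ordinary vertices are read as claimed. □

### 4.2 Finding the responsible items (*k* ≥ 2 and *d* ≥ 2)

In each round we apply Lemma 4 as if no two responsible items were about to part. Two more tests tell us whether the result is right. It can be wrong fewer than $kd$ times in all.

**Theorem 3:** For all $k,d\ge2$ and $n\ge4$,
$$T(n,k,d)\le(2d-2)\log n+O\Big(d\sqrt{kd\,\log n\,\log\log n}+kd^2\log(kd)\Big),$$
with an absolute constant. Consequently, if $kd=o(\log n/\log\log n)$, then
$$T(n,k,d)=(1+o(1))(2d-2)\log n .$$

**Proof:** Let $m\ge4$ be even. The number of digits is $q=\binom m{m/2}\ge2^m/(m+1)$. Give the items distinct names of $B$ blocks each, where
$$B=\Big\lceil\frac{\log n}{2\log q}\Big\rceil\le\frac{\log n}{2m}\Big(1+O\Big(\frac{\log m}m\Big)\Big)+1 .$$

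An *$i$-class* is a maximal set of items whose names agree in the first $i$ blocks. It is *occupied* if it contains a responsible item. After round $i$ we will know, for each $r$, the set $e_r$ of $i$-classes that meet $U_r$, and also the mechanism of $P_r$ if $|e_r|\ge2$. This is trivial for $i=0$, and for $i=B$ it solves the problem.

Call round $i$ *coherent* if, within each occupied $(i-1)$-class, all responsible items of all phenotypes have the same $i$-th block.

Form the hypergraph whose vertices are the occupied $(i-1)$-classes and whose edges are the sets $e_r$. The type of $e_r$ is the mechanism of $P_r$ if $|e_r|\ge2$, and OR otherwise. To carry out a query, test the items of the occupied classes whose $i$-th block is mapped to $1$ by the function chosen for their class.

In a coherent round, the responsible items of one class are all inside or all outside this test. So the outcome of $P_r$ is exactly the answer of $e_r$, even when $|e_r|=1$. Run the procedure of Lemma 4 to obtain a proposed block for each occupied class. If the outcomes become inconsistent with every assignment of blocks to the vertices, stop the procedure and propose arbitrary blocks. This takes at most $(4d-4)m$ tests, and in a coherent round the proposals are correct.

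Let $W$ be the set of items in occupied classes whose $i$-th block differs from the proposal for their class. Test $W$ and $U\setminus W$. Under either mechanism,
$$U_r\cap W=\emptyset\iff P_r(W)=0\text{ and }P_r(U\setminus W)=1 .$$
If this holds for every $r$, we know the new sets $e_r$. Their sizes have not changed, so the round is complete.

Otherwise the round was not coherent, and we repair it. The occupied $(i-1)$-classes split into at most $kdq^2$ classes at level $i$. On unions of these classes, $P_r$ is the AND or the OR of the classes that meet $U_r$. Apply Lemma 1 with these classes as items. With $O(d(m+\log(kd)))$ tests, it finds each new set $e_r$, and the mechanism whenever $|e_r|\ge2$.

A round that is not coherent increases the number of occupied classes. This number never decreases and never exceeds $kd$, so there are fewer than $kd$ repairs. The total number of tests is at most
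$$B\big((4d-4)m+2\big)+O\big(kd^2(m+\log(kd))\big)\le(2d-2)\log n+O\Big(\frac{d\log n\log m}m+kd^2m+kd^2\log(kd)\Big).$$
Take $m$ to be the least even integer that is at least $\max\{4,\sqrt{\log n\log\log n/(kd)}\}$. Then $\log m=O(\log\log n)$, and the stated bound follows.

If $kd=o(\log n/\log\log n)$, the error term is $o(d\log n)$ and $\log d=o(\log n)$. Theorem 1 then gives the matching lower bound. □

## 5 Conclusions

For all fixed $k,d\ge2$, and more generally when $kd=o(\log n/\log\log n)$, the APT problem takes $(1+o(1))(2d-2)\log n$ tests. This closes, to first order, the gap left in [2] for that range. For fixed $d$ and one known mechanism, $n^{o(1)}$ phenotypes cost asymptotically no more than one.

For fixed $d$, unknown mechanisms and larger $k=n^{o(1)}$, we have shown only that the coefficient lies between $2d-2$ and $2d-1$. Deciding whether it stays at $2d-2$ is the natural next question. Our lower-order terms are not optimized and may outweigh the gain for small $n$. It would also be useful to know how many stages are needed to reach these coefficients.
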